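\documentclass[review]{elsarticle}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\biboptions{authoryear}

\newcommand{\vabs}{\widehat{v}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{With Four Potential Agents, No Efficient, Resource- and Population-monotonic Single-valued Rule for Connected Cake-cutting Guarantees a Positive Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A heterogeneous interval is divided among agents who each need a connected piece, by a rule that depends only on the agents present and their valuations of the current cake. Segal-Halevi and Sziklai asked whether such a rule can be proportional, weakly-Pareto-optimal (WPO), resource-monotonic (RM) and population-monotonic (PM). Here RM refers to enlargements at the right end of the cake. We prove that the answer is yes if problems have at most three agents, and no as soon as four agents are allowed.
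Our main theorem shows that weakening proportionality does not help. With four potential agents, for every essentially-single-valued WPO, RM and PM rule and every $\rho>0$, there is a three-agent problem in which some agent receives less than a fraction $\rho$ of her value for the cake. This holds even for strictly positive, piecewise-constant value densities. No anonymity, continuity or scale-invariance is assumed. As a consequence, we determine all the share guarantees that such rules can offer: one half when two agents are present, and nothing when there are more.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A rule for dividing a common resource can be asked to make three kinds of promises. The first is \emph{efficiency}: the resource is not wasted. The second is a \emph{guarantee}: every agent receives a certain fraction of the total value, whatever the other agents want. The third is \emph{solidarity}: nobody loses when the resource grows (resource-monotonicity, RM), and nobody loses when another claimant leaves (population-monotonicity, PM).

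In cake-cutting, the standard guarantee is \emph{proportionality} (PROP), which gives each of $n$ agents at least $1/n$ of the total \citep{Steinhaus1948}. If pieces may be arbitrary measurable sets, all three promises can be kept, since the Nash-optimal rule is Pareto-optimal, PROP, RM and PM \citep{SS2019}. However, a stretch of coast or a slot in a timetable is usually wanted in one piece.

\citet{SS2018} began the study of monotonicity with connected pieces. They showed that Pareto-optimality and PROP exclude each of the monotonicity axioms, and therefore turned to \emph{weak} Pareto-optimality (WPO). They found rules satisfying PROP+RM+PM, PROP+WPO+PM and WPO+RM+PM, and a two-agent rule satisfying PROP+WPO+RM. They left open whether one rule can have all four properties.

Behind this lies a more basic question. Their efficient rule with both monotonicity properties equalizes absolute values, and may leave an agent with an arbitrarily small fraction of her total. A divider who cannot have $1/n$ might well settle for $1/(2n)$, or even for $2^{-n}$. How much can an efficient and monotonic rule guarantee? The present paper answers both questions.

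\subsection{Results}
Throughout, a rule sees only the valuations of the cake that is being divided, and the cake is enlarged at its right end. A rule is \emph{essentially-single-valued} (ESV) if it determines the utility of every agent. All the rules proposed by \citet{SS2018} are of this kind.

Our main result is that \textbf{no positive share can be guaranteed} (Theorem \ref{thm:main}). If there are at least four potential agents, then every ESV rule satisfying WPO+RM+PM gives arbitrarily small shares in some three-agent problems. The axioms are needed only for strictly positive, piecewise-constant densities. The rule may be discontinuous, may favor some agents by name, and may compare absolute values.

The monotonicity axioms of \citet{SS2018} also apply, in a permissive form, to rules that are not ESV. A separate argument, based on a cake with six slices, shows that with four potential agents these rules cannot satisfy PROP+WPO+RM+PM either (Theorem \ref{thm:setvalued}).

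Both numbers in the main theorem are best possible. On problems with at most three agents, a new rule, which we call the \emph{median-mark rule}, satisfies all four properties (Theorem \ref{thm:median}). On problems of any size, a simple egalitarian-equivalent rule satisfies WPO+RM+PM and is proportional whenever only two agents are present (Theorem \ref{thm:prefix}). Thus three agents can be guaranteed a third each. But if the same ESV rule must also be prepared for a fourth agent, it can guarantee them nothing, even when the fourth agent is absent.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} defines the model. The impossibility theorems are in Section \ref{sec:negative} and the two rules are in Section \ref{sec:positive}. Section \ref{sec:conclusion} summarizes the results in a table and lists open problems.

\section{Related Work}\label{sec:related}
Population-monotonicity was introduced in bargaining theory by \citet{Thomson1983}. For economies with homogeneous goods and general convex preferences, \citet{MT1988} showed that Pareto-optimality and RM are incompatible with guaranteeing every agent the utility of an equal split. \citet{Thomson2011} surveys the literature that followed.

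\citet{BTD1992} raised the question of monotonic rules for a heterogeneous commodity. \citet{SS2019} answered it positively for additive utilities without geometric constraints. The valuations in our paper are additive too, so the impossibility we find is caused by connectivity.

The closest work is \citet{SS2018}, whose model we use. Their two impossibility theorems each involve one monotonicity axiom, together with proportionality and full Pareto-optimality, and their counterexamples contain slices of zero value. Our main theorem uses both monotonicity axioms, but only weak Pareto-optimality and an arbitrarily small guarantee. We also use two of their ideas. Their \emph{rightmost-mark rule} is a component of our three-agent rule, and Lemma \ref{lem:reserve} extends to $n$ agents the enlargement argument with which they characterized it. Other conflicts between connectivity, fairness and efficiency, which do not involve monotonicity, appear in \citet{Cheze2025}.

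For indivisible goods, \citet{KMSS2026} recently proved that Pareto-optimality and envy-freeness up to any fixed number of goods exclude each of RM and PM. Their proof for RM, like our main proof, keeps the utility of one agent from rising during a long sequence of enlargements. There, the utility is held in place by indivisibility within a fixed group. We hold it in place by passing repeatedly from one group of agents to another.

\section{Model}\label{sec:model}
\subsection{Cake-cutting}
There is a set $\mathcal N$ of \emph{potential agents}, finite or infinite. A \emph{problem} $\Gamma=(N,[0,t],(\vabs_i)_{i\in N})$ consists of:
\begin{itemize}
\item a non-empty finite set of agents $N\subseteq\mathcal N$;
\item a cake $[0,t]$, with $t>0$;
\item for each $i\in N$, a finite value measure $\vabs_i$ on $[0,t]$ with a non-negative density and a positive total.
\end{itemize}
Values are not normalized. We write $F_i(x)=\vabs_i([0,x])$. A problem is \emph{positive} if every density is a strictly positive step function with finitely many steps.

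A \emph{division} $X=(X_i)_{i\in N}$ assigns to each agent a closed subinterval of the cake, possibly of length zero, so that the interiors are disjoint. Part of the cake may be discarded. The \emph{utility} of agent $i$ is $\vabs_i(X_i)$. Identifying pieces with their endpoints, the set of divisions is compact and the utilities are continuous on it. A non-negative vector $w$ is \emph{feasible} if some division gives each agent $i$ at least $w_i$. By trimming the pieces, we can then give each agent exactly $w_i$.

A division is:
\begin{itemize}
\item \emph{weakly-Pareto-optimal} (WPO) if no division gives every agent a higher utility;
\item \emph{Pareto-optimal} (PO) if no division gives some agent a higher utility and no agent a lower one;
\item \emph{proportional} (PROP) if $\vabs_i(X_i)\ge F_i(t)/|N|$ for all $i$.
\end{itemize}
A \emph{rule} $R$ selects a non-empty set $R(\Gamma)$ of divisions for each problem. It has one of these properties if all the divisions it selects do. It is \emph{essentially-single-valued} (ESV) if, in each problem, all selected divisions have the same utility vector.

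\begin{definition}
A rule \emph{guarantees the share $\rho$ to $n$ agents} if, in every problem with $n$ agents, every selected division $X$ satisfies $\vabs_i(X_i)\ge\rho F_i(t)$ for all $i$.
\end{definition}

\subsection{Monotonicity}
A problem $\Gamma'$ is a \emph{cake-enlargement} of $\Gamma$ if it has the same agents, a cake $[0,t']$ with $t'>t$, and the same valuations on $[0,t]$. It is a \emph{population-reduction} of $\Gamma$ if it is obtained by deleting some agents. The following axioms are those of \citet{SS2018}.

\begin{definition}
A rule $R$ is \emph{resource-monotonic} (RM) if, whenever $\Gamma'$ is a cake-enlargement of $\Gamma$:

(a) for every $X\in R(\Gamma)$ there is a $Y\in R(\Gamma')$ with $\vabs_i(Y_i)\ge\vabs_i(X_i)$ for all agents $i$ of $\Gamma'$;

(b) for every $Y\in R(\Gamma')$ there is an $X\in R(\Gamma)$ satisfying the same inequalities.

\noindent It is \emph{population-monotonic} (PM) if (a) and (b) hold whenever $\Gamma'$ is a population-reduction of $\Gamma$.
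\end{definition}

For an ESV rule, this simply means that no utility falls when the cake grows or when other agents leave.

\begin{remark}
A problem contains no information about values beyond the end of the cake, so a rule cannot know which enlargement will occur. \citet{SS2018} formally define the measures on $[0,\infty)$. However, their rules use only the values within the cake, and their characterization of the rightmost-mark rule relies on the same convention.
\end{remark}

\section{Negative Results}\label{sec:negative}
\subsection{Positive problems}
We start with three elementary facts.

\begin{lemma}\label{lem:po}
Let $w$ be a non-negative vector. In a positive problem, if some division gives every agent $i$ at least $w_i$ and gives one agent more, then some division gives every agent $i$ more than $w_i$. In particular, every WPO division is PO.
\end{lemma}
\begin{proof}
Extend the pieces so that they cover the cake, and list them from left to right, putting pieces of length zero at the end. An agent who has more than $w_i$ can give a short interval to each neighbor in the list and still have more than $w_i$. The neighbors gain strictly, since their densities are positive. Repeat this outwards in both directions.
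\end{proof}

\begin{lemma}\label{lem:stable}
Let $u$ be the utility vector of a WPO division in a positive problem, and let $\varepsilon>0$. There is an $\eta\in(0,\varepsilon)$ such that every division that gives each agent $i$ at least $u_i-\eta$ gives each agent $i$ at most $u_i+\varepsilon$.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\eta\to0$. A subsequence converges to a division that gives each agent $i$ at least $u_i$, and gives some agent $j$ at least $u_j+\varepsilon$. This contradicts Lemma \ref{lem:po}.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $R$ be ESV, WPO and RM. Fix a positive problem with cake $[0,T]$, and let $u(t)$ be the utility vector that $R$ assigns to its restriction to $[0,t]$. Then $u$ is continuous on $(0,T]$.
\end{lemma}
\begin{proof}
By RM, $u$ is non-decreasing. Fix $t<T$ and $\varepsilon>0$, and take $\eta$ from Lemma \ref{lem:stable} for $u(t)$. Let $s>t$ be so close to $t$ that every agent values $[t,s]$ at most $\eta$. A division selected for $[0,s]$, restricted to $[0,t]$, gives each agent at least $u_i(s)-\eta\ge u_i(t)-\eta$. Hence $u_i(s)\le u_i(t)+2\varepsilon$. This proves continuity from the right.

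Now let $w$ be the left limit of $u$ at $t\le T$. If $w\ne u(t)$, then by Lemma \ref{lem:po} some division of $[0,t]$ gives every agent more than $w_i$. So does its restriction to $[0,s]$, for $s<t$ close to $t$. Since $u(s)\le w$, this contradicts WPO.
\end{proof}

\subsection{No positive share can be guaranteed}
\begin{theorem}\label{thm:main}
Suppose there are at least four potential agents. Let $R$ be an essentially-single-valued rule that is WPO, RM and PM on positive problems. Then, for every $\rho>0$, there is a positive problem with three agents in which $R$ gives some agent less than a fraction $\rho$ of her value for the cake.
\end{theorem}

Here is the idea. We follow a sequence of groups, each consisting of Alice, Carl and a third agent $B_k$. At stage $k$, agent $B_k$ needs a slice at the right end of the cake. We then append a slice that is valuable to Carl, but is not enough for him on its own. Since $B_k$ stands between Carl and the new slice, Carl gains almost nothing from it.

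Next we replace $B_k$ by $B_{k+1}$, who needs a slice at the new right end. We arrange that Alice receives less in the new group than in the old one. The room she gives up can accommodate $B_k$ when all four agents are present. By PM and efficiency, it follows that Carl gains almost nothing from the replacement either. After many stages, his total value has grown by a large factor while his utility has hardly changed.

The first task is to find, for an arbitrary rule, a long sequence of third agents who leave Alice less and less. We use the following case of the theorem of \citet{Ramsey1930}.

\begin{theorem*}[Ramsey]
For every $h$ there is an $M$ with the following property. If the $7$-element subsets of $\{1,\dots,M\}$ are colored with four colors, then some set of $h$ elements has all its $7$-element subsets in the same color.
\end{theorem*}

Fix four potential agents $1,2,3,4$. In the next lemma, two of them become Alice ($A$) and Carl ($C$), each with a fixed valuation. The symbol $B_k$ denotes one of the other two agents together with a valuation. One of these agents is used for even $k$ and the other for odd $k$. Thus $B_k$ and $B_{k+1}$ can take part in the same problem.

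\begin{lemma}\label{lem:ladder}
Let $R$ be ESV, WPO and PM on positive problems, let $\rho\in(0,1)$, and let $K\ge1$ be an integer. There are a cake $[0,b]$, a number $\gamma\in(0,\rho/4]$, agents $A,C,B_0,\dots,B_K$ as above, and numbers $a_0,\dots,a_K\ge1$, such that:

(a) Every density is a step function with values in $[\gamma^2,1]$, and every agent values $[0,b]$ between $1$ and $2$.

(b) When $R$ divides $[0,b]$ among Alice, Carl and $B_k$, Alice's utility is at least $a_k$.

(c) For $k<K$, every division of $[0,b]$ between Alice and $B_{k+1}$ that gives $B_{k+1}$ at least $\rho/2$ gives Alice at most $a_k-\gamma/4$.
\end{lemma}
\begin{proof}
Take $M$ from Ramsey's theorem for $h=4K+7$. Put $b=M+1$ and $\gamma=\rho/(4b)$. For $x\in\{1,\dots,M\}$, say that an agent is \emph{located at $x$} if her density on $[0,b]$ is as follows:
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
 & $[0,x-\frac12]$ & $[x-\frac12,x+\frac12]$ & $[x+\frac12,b]$\\ \hline
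agents 1, 2 & $\gamma^2$ & $1$ & $\gamma$\\ \hline
agents 3, 4 & $\gamma$ & $1$ & $\gamma^2$\\ \hline
\end{tabular}
\end{center}
Call the middle interval her \emph{peak}. The rest of the cake is worth at most $\gamma b=\rho/4$ to her. All these valuations satisfy (a).

Write a $7$-element subset of $\{1,\dots,M\}$ as
\[
x_1<m_1<x_2<m_2<x_3<m_3<x_4,
\]
and put $m_0=0$ and $m_4=b$. Consider the four-agent problem in which each agent $i$ is located at $x_i$. By WPO, the division with cuts $m_1,m_2,m_3$ is not strictly better for everyone than the outcome of $R$. Hence, for some $i$,
\begin{equation}\label{eq:winner}
R\text{ gives agent $i$ a utility of at least }\vabs_i([m_{i-1},m_i]).
\end{equation}
Color the subset by the smallest such $i$. Let $H$ be a set of $4K+7$ elements all of whose $7$-element subsets have the same color $i$. Agent $i$ will be Alice.

We treat $i\in\{1,2\}$. The cases $i\in\{3,4\}$ are mirror images, because the valuations and \eqref{eq:winner} are symmetric under $x\mapsto b-x$ and $i\mapsto5-i$. Set three elements of $H$ aside:
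\begin{itemize}
\item If $i=1$, the smallest element is $x_1$ and the two largest are $m_3,x_4$. Carl is agent 4, located at $x_4$.
\item If $i=2$, the three smallest elements are $x_1,m_1,x_2$. Carl is agent 1, located at $x_1$.
\end{itemize}
Alice is located at $x_i$. Split the remaining elements into consecutive blocks of four, numbered from right to left: $H_K<\dots<H_1<H_0$. Each block $H_k$, with the three elements set aside, forms a $7$-element subset. In this subset $m_i=\min H_k$, and the two agents other than Alice and Carl are located at elements of $H_k$. Let $B_k$ be the first of these agents if $k$ is even and the second if $k$ is odd. Put
\[
a_k=\vabs_A([x_i-\tfrac12,\ \min H_k])\ge1 .
\]
By \eqref{eq:winner}, Alice receives at least $a_k$ in this four-agent problem. Now PM gives (b).

For (c), a piece worth at least $\rho/2$ to $B_{k+1}$ must contain part of his peak. This peak lies between Alice's peak and the point $\min H_k-\frac12$. If Alice's piece is to the right of his, it is worth at most $\rho/4<a_k-\gamma/4$. If it is to the left, it is worth at most
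\[
F_A(\min H_k-\tfrac12)\le\gamma^2b+a_k-\gamma/2\le a_k-\gamma/4 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose by contradiction that, for some $\rho\in(0,1)$, the rule gives every agent at least a fraction $\rho$ of her total in every positive three-agent problem. We call this \emph{the guarantee}. Apply Lemma \ref{lem:ladder} with $K=\lceil4/\rho^2\rceil$, and call $[0,b]$ the \emph{base}. Put
\[
L=3K+3,\qquad \theta=\gamma^3/32,\qquad \delta=\theta/(2K+2).
\]
Note that $\rho L>4$ and $4\theta\le\gamma/8<\rho$. Let $S_k$ be the group consisting of Alice, Carl and $B_k$.

\medskip\noindent\textbf{The construction.}
We append to the base the slices $E_0,Q_0,E_1,Q_1,\dots,E_K,Q_K$, in this order. Each $E_k$ has length $1$. Each $Q_k$ has a length in $(0,1]$, chosen below, and its right end is denoted by $t_k$. The densities outside the base are:
\begin{itemize}
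\item For Alice: $\delta$ everywhere.
\item For Carl: $L$ on $E_0$, $\rho L/2$ on each of $E_1,\dots,E_K$, and $1$ on every $Q_k$.
\item For $B_k$: $\delta$ to the left of $Q_k$, $3/\rho$ on $Q_k$, and (if $k<K$) $\eta_k/2$ on $E_{k+1}\cup Q_{k+1}$. Here $\eta_k\in(0,\theta)$ is chosen below. Agent $B_k$ takes part in no problem that extends beyond $t_{k+1}$.
\end{itemize}
The appended slices have total length at most $2K+2$. So together they are worth at most $\theta$ to Alice, and those to the left of $Q_k$ are worth at most $\theta$ to $B_k$.

We choose $t_k$ and $\eta_k$ by induction on $k$. Let $s$ be the right end of $E_k$. For $t\in[s,s+1]$, let $u_A(t)$ and $u_B(t)$ be the utilities of Alice and $B_k$ when $Q_k=[s,t]$ and $R$ divides $[0,t]$ among $S_k$. The following quantity measures how far the base is from sufficing for these two agents:
\[
f_k(t)=\min_{(Y_A,Y_B)}\ \max\bigl\{u_A(t)-\vabs_A(Y_A),\ \ u_B(t)-\vabs_{B_k}(Y_B)\bigr\}.
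\]
The minimum is over all divisions of the base between Alice and $B_k$. By Lemma \ref{lem:cont}, $f_k$ is continuous. Intersecting their actual pieces with the base shows that $f_k(s)\le\theta$. The guarantee gives $u_B(s+1)\ge3$, while the base is worth at most $2$, so $f_k(s+1)\ge1$. We can therefore choose $t_k\in(s,s+1)$ with
\begin{equation}\label{eq:stop}
f_k(t_k)=2\theta .
\end{equation}
Let $u^k=(u_A^k,u_C^k,u_B^k)$ be the utility vector when $R$ divides $[0,t_k]$ among $S_k$. Take $\eta_k$ from Lemma \ref{lem:stable}, applied to this problem with $\varepsilon=\theta$. This completes the construction. All the problems involved are positive.

\medskip\noindent\textbf{Step 1.} \emph{In any division of $[0,t_k]$, or of $[0,t_{k+1}]$ if $k<K$, that gives Alice at least $u_A^k$ and $B_k$ at least $u_B^k$, the piece of $B_k$ contains a part of $Q_k$ of positive length.}

Otherwise, intersect both pieces with the base. Alice loses at most $\theta$, and $B_k$ loses at most $\theta+\eta_k<2\theta$. This contradicts \eqref{eq:stop}.

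\medskip\noindent In Steps 2--4, let $k<K$.

\medskip\noindent\textbf{Step 2.} \emph{When $R$ divides $[0,t_{k+1}]$ among $S_k$, each agent's utility exceeds her coordinate of $u^k$ by at most $2\theta$.}

By RM, the utility vector is at least $u^k$. By Step 1, the piece of $B_k$ contains part of $Q_k$. So everything to the right of his piece lies in $Q_k\cup E_{k+1}\cup Q_{k+1}$. This region is worth at most $\theta<\rho$ to Alice and at most $2+\rho L/2<\rho L$ to Carl. Both amounts are below the guarantee. Hence the pieces of Alice and Carl are to the left of $B_k$'s piece, inside $[0,t_k]$.

Now cut off the part of $B_k$'s piece that lies beyond $t_k$. He loses at most $\eta_k$. By the choice of $\eta_k$, the resulting division of $[0,t_k]$ exceeds $u^k$ by at most $\theta$ in each coordinate. Since $\eta_k<\theta$, the claim follows.

\medskip\noindent\textbf{Step 3.} \emph{The base can be divided so that Alice receives at least $u_A^{k+1}$ and $B_k$ receives at least $u_B^k+2\theta$.}

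By \eqref{eq:stop} for $k+1$, some division of the base gives Alice at least $u_A^{k+1}-2\theta$ and gives $B_{k+1}$ at least $u_B^{k+1}-2\theta$. By the guarantee, the latter amount is at least $\rho-2\theta\ge\rho/2$. Lemma \ref{lem:ladder}(c) therefore yields
\begin{equation}\label{eq:drop}
u_A^{k+1}\le a_k-\gamma/4+2\theta .
\end{equation}
On the other hand, $u_A^k\ge a_k$ by Lemma \ref{lem:ladder}(b) and RM. So, by \eqref{eq:stop} for $k$, some division of the base gives Alice at least $a_k-2\theta$ and gives $B_k$ at least $u_B^k-2\theta$. We may assume that the two pieces cover the base. Alice's density is at most $1$, so her piece has length at least $1-2\theta>\gamma/8$.

Move the cut into her piece by a distance of $\gamma/8$. Agent $B_k$ gains at least $\gamma^3/8=4\theta$, as required. Alice keeps at least $a_k-2\theta-\gamma/8$. By \eqref{eq:drop} and $4\theta\le\gamma/8$, this is at least $u_A^{k+1}$.

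\medskip\noindent\textbf{Step 4.} \emph{Carl's utilities satisfy $u_C^{k+1}\le u_C^k+3$.}

Let $X$ be a division of $[0,t_{k+1}]$ selected for $S_{k+1}$. By Step 1, the piece of $B_{k+1}$ contains part of $Q_{k+1}$. Carl's piece is worth at least $\rho L>4$, so it is contained neither in $Q_{k+1}$ nor in the base. Hence it lies to the left of $B_{k+1}$'s piece and ends beyond $b$. In particular, $B_{k+1}$'s piece is outside the base.

Consider the problem of dividing $[0,t_{k+1}]$ among Alice, Carl, $B_k$ and $B_{k+1}$. Define a division $Y$ as follows. Alice and $B_k$ share the base as in Step 3. Carl receives the part of $X_C$ outside the base. Agent $B_{k+1}$ keeps his piece from $X$. The table compares $Y$ with the outcome of $R$ in this problem.
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Alice & $B_{k+1}$ & $B_k$ & Carl\\ \hline
$Y$ gives at least & $u_A^{k+1}$ & $u_B^{k+1}$ & $u_B^k+2\theta$ & $u_C^{k+1}-2$\\ \hline
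$R$ gives at most & $u_A^{k+1}$ & $u_B^{k+1}$ & $u_B^k+2\theta$ & $u_C^k+2\theta$\\ \hline
\end{tabular}
\end{center}
The first two upper bounds follow from PM applied to $S_{k+1}$. The last two follow from PM applied to $S_k$, together with Step 2. By Lemma \ref{lem:po}, the outcome of $R$ is PO. Therefore $u_C^{k+1}-2\le u_C^k+2\theta$, which proves the claim.

\medskip\noindent\textbf{The contradiction.}
Carl values $[0,t_0]$ at most $L+3$. By Step 4, $u_C^K\le L+3+3K=2L$. But he values $[0,t_K]$ at least $L+K\rho L/2$, so the guarantee requires
\[
u_C^K\ge\rho L+K\rho^2L/2>2L. \qedhere
\]
\end{proof}

\subsection{Set-valued rules cannot be proportional}
The proof of Theorem \ref{thm:main} needs a single utility vector for each problem. A rule that is not ESV may use different divisions of the same problem to meet different monotonicity requirements. We now show that this freedom does not make proportionality attainable.

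The next lemma says that an agent must be compensated in advance for the part of the cake that the others need.

\begin{lemma}\label{lem:reserve}
Let $R$ be PROP, WPO and RM. Let $u$ be the utility vector of a selected division in a positive problem with $n\ge2$ agents and cake $[0,t]$. Let $j$ be an agent and $y\in[0,t]$. If $[0,y]$ cannot be divided so that each $i\ne j$ receives at least $u_i$, then $(n-1)u_j\ge F_j(y)$.
\end{lemma}
\begin{proof}
Otherwise, choose $w>u_j$ with $(n-1)w<F_j(y)$. Append the slice $[t,t+1]$, with density $nw-F_j(t)$ for agent $j$ and density $\eta>0$ for the others. The first density is positive by PROP. By RM and PROP, some division of the enlarged cake gives $j$ at least $w$ and each other agent $i$ at least $u_i$. Let $\eta\to0$ and pass to a limit division $Y$. Then $\vabs_j(Y_j)\ge w$, and $\vabs_i(Y_i\cap[0,t])\ge u_i>0$ for $i\ne j$.

If $Y_j\subseteq[0,t]$, we obtain a Pareto improvement in the original problem, contrary to Lemma \ref{lem:po}. So $Y_j$ extends beyond $t$, and all other pieces lie to its left. Its left end $z$ satisfies $F_j(z)\le nw-w<F_j(y)$, so $z<y$. Thus the other agents are served within $[0,y]$, a contradiction.
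\end{proof}

In a positive problem, each agent $i$ has a unique \emph{half-mark} $h_i$ with $F_i(h_i)=F_i(t)/2$. The two-agent case of the following corollary is due to \citet{SS2018}.

\begin{corollary}\label{cor:half}
Let $R$ be PROP, WPO, RM and PM. In a positive problem, if $i\ne j$ and $h_i\le h_j$, then every selected division gives $j$ at most half of her total.
\end{corollary}
\begin{proof}
By PM we may assume that $N=\{i,j\}$. If $u_j>F_j(t)/2$, choose $y>h_j$ with $F_j(y)<u_j$. Lemma \ref{lem:reserve}, applied to agent $i$, gives $u_i\ge F_i(y)$. So the left piece reaches $y$, whoever owns it. The other agent receives less than half, contrary to PROP.
\end{proof}

\begin{theorem}\label{thm:setvalued}
If there are at least four potential agents, then no rule, whether essentially-single-valued or not, is PROP, WPO, RM and PM. This holds even on positive problems.
\end{theorem}
\begin{proof}
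Suppose $R$ is such a rule. Alice, Bob, Carl and Dana have the following values for six homogeneous slices of unit length, where $\varepsilon=0.01$. The small cake is $[0,5]$. The large cake $[0,6]$ also includes the slice marked $\blacktriangledown$.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}
\multicolumn{6}{c}{} & \multicolumn{1}{c}{$\blacktriangledown$}\\ \hline
$\vabs_A=\vabs_B$ & $\varepsilon$ & 8 & 1 & $\varepsilon$ & $\varepsilon$ & 6\\ \hline
$\vabs_C$ & 8 & $\varepsilon$ & 1 & 10 & $\varepsilon$ & 10\\ \hline
$\vabs_D$ & $\varepsilon$ & $\varepsilon$ & $\varepsilon$ & $\varepsilon$ & 10 & $\varepsilon$\\ \hline
\end{tabular}
\end{center}
Each bound below holds for every selected division of the problem in question.

\emph{Bob, Carl and Dana on the small cake.} Bob has the leftmost half-mark. By Corollary \ref{cor:half}, Carl and Dana each receive less than $10$. The division that gives $[0,3]$ to Bob, $[3,4]$ to Carl and $[4,5]$ to Dana is strictly better for Carl and Dana. By WPO, Bob receives at least $9.01$.

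\emph{Bob, Carl and Dana on the large cake.} By RM, Bob still receives at least $9.01$. By PROP, Dana's piece contains part of $[4,5]$. Bob values $[4,6]$ at only $6.01$, so his piece is to the left of hers, within $[0,5]$. He values $[0,5]$ at $9.03$, so his piece contains $[2,2.98]$. Carl's piece is therefore contained in $[0,2]$, in $[2.98,5]$ or in $[4,6]$. His utility is at most $10.03$.

\emph{Alice, Bob and Carl on the large cake.} We claim that Alice or Bob receives less than $5.9$. Suppose not. They value $[0,5.4]$ at $11.43<11.8$, so Lemma \ref{lem:reserve} gives Carl at least $F_C(5.4)/2=11.51$. Let $[p,q]$ be his piece. He values $[0,3]$ at $9.01$ and $[4,6]$ at $10.01$, so $p<4$ and $q>3$.
\begin{itemize}
\item If $p\le1$, then the remainder is worth at most $6.03$ to Alice and Bob, which is not enough for both.
\item If $p>1$, then $q\ge5.049$, since Carl values $[1,5]$ at $11.02$. The part to his right is worth less than $5.9$ to Alice and Bob, so it suffices for neither. The part to his left is worth at most $9.02$, so it does not suffice for both.
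\end{itemize}
This proves the claim.

\emph{All four agents on the large cake.} Alice and Bob have the same half-mark, and it is to the left of Dana's. By Corollary \ref{cor:half}, Alice and Bob each receive less than $8$, and Dana less than $10$. By PM and the previous two paragraphs, Carl receives less than $11$, and one of Alice and Bob receives less than $6$. Give that agent $[5,6]$ and the other one $[0,2]$. Give $[2,4]$ to Carl and $[4,5]$ to Dana. Every agent is strictly better off, contrary to WPO.
\end{proof}

\section{Positive Results}\label{sec:positive}
The rules in this section apply to all valuations in the model, including those with worthless regions. Each rule specifies a feasible vector and selects the divisions with exactly these utilities, so both rules are ESV.

For $s\in[0,t]$, define the rightmost half-mark of agent $i$ in $[0,s]$ by
\[
h_i(s)=\max\{x\in[0,s]:F_i(x)=F_i(s)/2\}.
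\]
The rightmost-mark rule of \citet{SS2018} divides $[0,s]$ between two agents $i,j$ by cutting at $x=\max\{h_i(s),h_j(s)\}$. An agent whose mark is $x$ takes the right piece, which she values the same as the left piece. Hence
\begin{equation}\label{eq:pair}
(F_i(x),F_j(x))\text{ is feasible in }[0,s]\text{ for }x=\max\{h_i(s),h_j(s)\}.
\end{equation}

\subsection{\textbf{Prefix rule: WPO+RM+PM, and PROP for two agents}}
The \emph{prefix rule} finds the largest $x\in[0,t]$ for which the vector $(F_i(x))_{i\in N}$ is feasible, and assigns these utilities. The maximum exists by compactness. Every agent is indifferent between her piece and the common reference piece $[0,x]$. This is an instance of the egalitarian-equivalence of \citet{PS1978}, which \citet{BTD1992} studied for land.

\begin{theorem}\label{thm:prefix}
For any set of potential agents, the prefix rule is WPO, RM and PM. It is proportional in all two-agent problems.
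\end{theorem}
\begin{proof}
If a division gave every agent more than $F_i(x)$, then $x<t$ and a slightly larger $x$ would be feasible. This proves WPO. A feasible vector remains feasible when the cake is enlarged or agents leave. So $x$ cannot decrease, which proves RM and PM. For two agents, \eqref{eq:pair} shows that $x$ is at least as large as both half-marks.
\end{proof}

\begin{corollary}\label{cor:all}
Suppose there are at least four potential agents, and let $\rho_n\ge0$ be given for each possible number of agents $n\ge2$. An ESV rule that is WPO, RM and PM, and guarantees the share $\rho_n$ to $n$ agents for every $n$, exists if and only if $\rho_2\le1/2$ and $\rho_n=0$ for all $n\ge3$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:prefix}. Two agents with identical valuations show that $\rho_2\le1/2$. If $\rho_n>0$ for some $n\ge3$, take the three-agent problem of Theorem \ref{thm:main} with $\rho=\rho_n$ and add $n-3$ agents. By PM, the agent whose share was below $\rho_n$ does not gain.
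\end{proof}

\subsection{\textbf{Median-mark rule: PROP+WPO+RM+PM for at most three agents}}
For one or two agents, the \emph{median-mark rule} coincides with the prefix rule. For three agents, it follows a path of utility vectors that every pair could attain on an initial part of the cake.

Each function $h_i$ is non-decreasing, since $F_i$ is continuous and non-decreasing. It is also right-continuous. Indeed, if $s'\downarrow s$, then the limit $x$ of $h_i(s')$ satisfies $x\le s$ and $F_i(x)=F_i(s)/2$, so $x\le h_i(s)$. Let $g(s)$ be the median of the three marks $h_i(s)$. Then $g$ is non-decreasing and right-continuous too. Put
\[
m_i(s)=\max\{F_i(s)/2,\ F_i(g(s))\}.
\]
The larger of any two marks is at least $g(s)$. So, by \eqref{eq:pair}, any two agents can divide $[0,s]$ so that each receives at least her coordinate of $m(s)$.

The function $m$ may have jumps, which we fill in. Let $g(s^-)$ denote the left limit of $g$, with $g(0^-)=0$, and let
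\[
P(t)=\{(s,x):0\le s\le t,\ \ g(s^-)\le x\le g(s)\}.
\]
This is the graph of $g$ with vertical segments at its jumps. It is a continuous path from $(0,0)$ to $(t,g(t))$, along which both coordinates are non-decreasing. To the point $(s,x)$ attach the vector with coordinates
\[
\max\{F_i(s)/2,\ F_i(x)\}.
\]
This vector is at most $m(s)$. It starts at zero, varies continuously and monotonically along the path, and ends at $m(t)$. The rule has two steps:
\begin{itemize}
\item Find the last point of $P(t)$ whose vector is feasible for the three agents in $[0,t]$. This point exists by compactness. Call its vector $U(t)$.
\item Give each agent $i$ the utility $w_i(t)=\max\{U_i(t),\ F_i(t)/3\}$.
\end{itemize}

\begin{lemma}\label{lem:feasible}
The vector $w(t)$ is feasible in $[0,t]$.
\end{lemma}
\begin{proof}
Let $(s,x)$ be the point that defines $U(t)$, and let $J=\{i:F_i(t)/3>U_i(t)\}$. If $J$ is empty, then $w(t)=U(t)$ and we are done.

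Otherwise, each $i\in J$ marks a point $y_i$ with $F_i(y_i)=2F_i(t)/3$. Let $y=y_j$ be the rightmost of these marks, and give $[y,t]$ to agent $j$. She receives exactly $w_j(t)$. Moreover,
\[
F_j(y)/2=F_j(t)/3>U_j(t)\ge F_j(s)/2,
\]
so $y>s$. Divide $[0,y]$ between the other two agents so that each agent $i$ receives at least $m_i(y)$. If $i\notin J$, then $m_i(y)\ge m_i(s)\ge U_i(t)=w_i(t)$. If $i\in J$, then $m_i(y)\ge F_i(y_i)/2=w_i(t)$.
\end{proof}

\begin{theorem}\label{thm:median}
On the class of problems with at most three agents, the median-mark rule is PROP, WPO, RM and PM.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:prefix}, only the requirements involving three agents need to be checked. The rule is well-defined by Lemma \ref{lem:feasible}, and PROP holds by construction.

For RM, enlarge the cake to $[0,t']$. The path $P(t)$ is an initial part of $P(t')$, and $U(t)$ remains feasible. Hence $U(t')\ge U(t)$, and so $w(t')\ge w(t)$.

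For PM, note that $w(t)\le m(t)$. By \eqref{eq:pair}, the prefix rule gives each member $i$ of any pair at least $m_i(t)$. A single agent receives her entire value.

For WPO, suppose that some division gives every agent more than $w_i(t)$, and hence more than $U_i(t)$. Then the last feasible point of $P(t)$ must be its endpoint, since otherwise slightly later points would be feasible too. So $U(t)=m(t)$. The owner of the leftmost piece receives more than her value for $[0,g(t)]$, so this piece ends at some $z>g(t)$. Each of the other two agents has more than half of her total to the right of $z$. Thus two of the three half-marks exceed their median $g(t)$, which is impossible.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
With connected pieces and enlargements at the right end, PROP, WPO, RM and PM are compatible exactly when there are at most three potential agents. Beyond that number, an ESV rule with the last three properties can give a positive guarantee only to groups of one or two. Table \ref{tab:summary} compares our rules with the rules of \citet{SS2018} for arbitrary numbers of agents.

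\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
\textbf{Rule} & $n$ & Share, $n=2$ & Share, $n\ge3$ & WPO & RM & PM\\ \hline
exactly-proportional & Any & $1/2$ & $1/n$ & No & Yes & Yes\\ \hline
relative-equitable & Any & $1/2$ & $1/n$ & Yes & No & Yes\\ \hline
absolute-equitable & Any & $0$ & $0^*$ & Yes & Yes & Yes\\ \hline\hline
prefix & Any & $1/2$ & $0^*$ & Yes & Yes & Yes\\ \hline
median-mark & $\le3$ & $1/2$ & $1/3$ & Yes & Yes & Yes\\ \hline
\end{tabular}
\caption{Guaranteed shares and other properties. The first three rules are from \citet{SS2018}. A star means that, with at least four potential agents, no ESV rule satisfying WPO+RM+PM does better.}
\label{tab:summary}
\end{table}

The negative results remain true if RM is also required for other kinds of enlargement, whereas our two rules rely on the cake growing at the right. We have not addressed the separate question of PROP+WPO+RM without PM for more than three agents.

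Three questions arise from the main theorem. First, one interval per agent permits no guarantee, while unrestricted pieces permit proportionality. Does some bounded number of intervals per agent permit a positive share? Second, our proof uses exact monotonicity. What can be guaranteed if an agent may lose a small fraction of her utility when the cake grows or someone leaves? Third, Theorem \ref{thm:setvalued} excludes proportionality for rules that are not ESV, but we do not know whether such rules can guarantee a smaller positive share.

\end{document}
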